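# An approximation ratio below 2 for minimum cost node-connectivity augmentation, for every fixed connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract** In the undirected $k$-Connectivity Augmentation problem the input is a $k$-connected graph on $n$ nodes and a set of links with nonnegative costs. We seek a cheapest set of links whose addition makes the graph $(k+1)$-connected. The best known ratios for fixed $k$ were $\lceil k/2\rceil+1$ for $k\le 6$, and $4$ for larger $k$. Ratios below $2$ for fixed $k$ were known for unit costs, when $k=1$ or the graph is a cycle. For arbitrary costs and every $k\ge1$ we obtain ratio $2-\Omega(1/k^4)$. The algorithm is deterministic, and its running time is polynomial when $k$ is fixed.

**Keywords** node-connectivity augmentation · approximation algorithm · biset family · relative greedy

## 1 Introduction

### 1.1 Problems and results

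A graph is **$k$-connected** if it has more than $k$ nodes and stays connected whenever fewer than $k$ nodes are deleted. We study the following problem on undirected graphs.

> $k$-Connectivity Augmentation
> Input: A $k$-connected graph $G=(V,E)$ on $n$ nodes, and a set $\hat E$ of links on $V$ with costs $c_e\ge0$, such that $G\cup\hat E$ is $(k+1)$-connected.
> Output: A minimum cost $J\subseteq\hat E$ such that $G\cup J$ is $(k+1)$-connected.

Nutov [21] obtained ratio $4$ for $n\ge 3k-5$. That algorithm, like most others for the problem, replaces each link by two opposite arcs and covers a family of cuts by arcs. This step alone loses a factor of $2$. For edge-connectivity, Traub and Zenklusen [25,27] got below $2$ by working with the tree or cactus that represents the minimum cuts. Minimum node cuts have no such representation. We show that the factor $2$ can nevertheless be beaten.

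**Theorem 1** *Let $k\ge1$, $\beta=160(k+1)$, and $\gamma=10^{-4}\beta^{-4}$. Undirected* $k$-Connectivity Augmentation *with arbitrary nonnegative costs admits ratio $2-\gamma/8$. The algorithm is deterministic and runs in time $n^{\mathrm{poly}(k)}$ times a polynomial in the input size.*

| range | previous, arbitrary costs | previous, unit costs | this paper, arbitrary costs |
|---|---|---|---|
| $k=1$ | $2$ [14] | $1.892$ [2] | $<2$ |
| $k=2$ | $2$ [3] | $<2$ for cycles [16] | $<2$ |
| $3\le k\le6$ | $\lceil k/2\rceil+1$ [9,19] | the same | $<2$ |
| fixed $k\ge7$ | $4$ [21] | the same | $<2$ |

**Table 1** Ratios for undirected $k$-Connectivity Augmentation with fixed $k$.

The margin below $2$ is very small, and the exponent of the running time is very large. The ratio is measured against the integral optimum, so we claim no bound on the integrality gap of the standard LP.

We outline the proof. After guessing $O(k^3)$ links, the cuts to be covered form an intersecting family, whose optimal directed cover costs at most twice the optimum. A greedy phase then buys link sets that reduce the directed optimum by more than their own cost. If this gains almost nothing, then the links of an optimal solution cannot be heavily entangled. In that case a dynamic program, which pays only once for certain pairs of opposite arcs, finds a cheap solution.

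Section 2 reduces the problem to covering an intersecting family. Sections 3 and 4 describe the two phases, and Section 5 shows that one of them succeeds. Section 6 justifies the guessing step.

### 1.2 Some previous and related work

The problem is APX-hard already for $k=1$ [18]. When $k$ is part of the input, Belgi and Nutov [4] give ratio $17/3$ for all $n$ and $k$. For $k=n-4$, ratio $3/2$ is known [15]. The first ratio below $2$ for $k=1$ and unit costs is due to Nutov [22]. The problem is solvable exactly if all links are available at unit cost [28], and it is fixed-parameter tractable in $k$ and the number of added links [17]. For the more general $k$-Connected Subgraph problem, see [5,23]. For edge-connectivity, results for unit or bounded costs [1,6] preceded those for arbitrary costs [25–27].

We use several known ideas.

- Directed covers of intersecting families can be computed exactly, by results of Frank [11,12].
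- The first phase is a relative greedy algorithm in the sense of Zelikovsky [29]. The method was brought to augmentation problems in [8,25,27], and [27] also views a directed cover as an arborescence.
- Separators that leave many components are the shredders of [7]. At these we use local search with the harmonic potential of Traub and Zenklusen [26].
- Coloring a sparse "mesh graph" to remove conflicts at cut boundaries is a device of Nutov [20,21].
- The anchor defined below plays the role of a tangle [24].

## 2 Preliminaries on biset families

We keep only the cheapest link between each pair of nodes, and we move zero cost links into $G$. Thus all costs are positive. If $n\le8k$ we use exhaustive search, so assume $n\ge8k+1$.

**Definition 1** A **biset** is a pair $(A,A^+)$ with $A\subseteq A^+\subseteq V$. Its **boundary** is $\partial A=A^+\setminus A$, and its **co-set** is $A^*=V\setminus A^+$. An arc $uz$ **covers** the biset if $u\in A$ and $z\in A^*$. A link or edge covers it if one of its two arcs does. The biset is **tight** if $A,A^*\neq\emptyset$, $|\partial A|=k$, and no edge of $G$ covers it.

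A link set is feasible if and only if it covers all tight bisets. Since $G$ is $k$-connected, the boundary of a tight biset is the neighborhood of $A$. We therefore identify the biset with $A$ and speak of tight sets. Note that $A\subseteq B$ implies $A^+\subseteq B^+$. Two tight sets **cross** if $A\cap B$ and $A^*\cap B^*$ are both nonempty. The following is standard, c.f. [13].

**Fact 1** *If $A$ is tight, then $A^*$ and every nonempty union of components of $G[A]$ are tight, with boundary $\partial A$. If tight sets $A,B$ cross, then $A\cap B$ and $A\cup B$ are tight, $(A\cap B)^+=A^+\cap B^+$, and $(A\cup B)^+=A^+\cup B^+$.*

**Definition 2** A set $R$ of $8k+1$ nodes is an **anchor** of $G$ if every tight set $A$ has $|A\cap R|\le2k$ or $|A^*\cap R|\le2k$.

We prove the following two theorems.

**Theorem 2** *Every feasible solution contains a set $K$ of at most $(8k+1)^3$ links such that $G\cup K$ has an anchor.*

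**Theorem 3** *Theorem 1 holds for instances that are given together with an anchor.*

They imply Theorem 1, since we can try all pairs $K,R$. Whether $R$ is an anchor is tested by inspecting the components left by each set of $k$ nodes.

Until Section 6 we fix an anchor $R$, and let $\mathcal F$ be the family of tight sets $A$ with $|A\cap R|\le2k$. A **member** always means a member of $\mathcal F$. A link set is feasible if and only if it covers $\mathcal F$. After adding links $K$ to $G$, the set $R$ remains an anchor, and $\mathcal F$ becomes the family $\mathcal F^K$ of members not covered by $K$.

**Lemma 1** *Let $A,B,Y$ be members.*

(i) *If $A\cap B\ne\emptyset$, then $A,B$ cross and $A\cap B,A\cup B\in\mathcal F$. Also $A\cup B\in\mathcal F$ if $\partial A=\partial B$.*

(ii) *If $A\not\subseteq B^+$ and $B\not\subseteq A^+$, then $A\cap B^*\in\mathcal F$ and $(A\cap B^*)^+=A^+\setminus B$.*

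(iii) *Every nonempty union of components of $G[Y]$ is a member. Any other member contained in $Y$ lies in a single component.*

*Proof* The set $A^+\cup B^+$ has at most $6k$ nodes of $R$, so $A^*\cap B^*$ has more than $2k$. This gives (i). For (ii), apply Fact 1 to $A$ and $B^*$.

The first statement of (iii) follows from Fact 1. Suppose a member $A\subseteq Y$ meets two components $C,C'$ of $G[Y]$. Every component of $G[A]$ has boundary $\partial A$, so $\partial A\subseteq C^+\cap C'^+=\partial Y$. Hence $A$ is a union of components of $G[Y]$. □

A **cell** is a member that induces a connected subgraph. There are at most $n^{k+1}$ cells. By Lemma 1(i), the maximal members within a given node set are pairwise disjoint. They are obtained by grouping the maximal cells within that set according to their boundaries.

Each link gives two arcs, each with the cost of the link. We also allow a zero cost loop $vv$ at each node; loops cover nothing. Let $r$ be a new node and let $\bar V=V\cup\{r\}$.

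**Definition 3** The **trigger set** $M(uz)$ of an arc $uz$ is the smallest member $A$ with $u\in A$ and $z\in A^+$. If there is no such member, then $M(uz)=\bar V$. A node set **enables** an arc if it meets the trigger set of the arc.

The smallest member is unique by Lemma 1(i). It consists of at most two cells, so it can be found by enumeration. For $u\in A\in\mathcal F$ we have

$$uz \text{ covers } A\iff M(uz)\not\subseteq A. \tag{1}$$

**Definition 4** A **schedule** is an ordering of $\bar V$ that starts at $r$, together with an arc $a(v)$ with tail $v$ for each $v\in V$, such that $a(v)$ is enabled by the nodes preceding $v$. A **partial schedule** on a set $X\ni r$ is defined in the same way.

**Lemma 2**

(i) *In a schedule, every member is covered by $a(v)$, where $v$ is its first node.*

(ii) *If an arc set $D$ covers $\mathcal F$, then any partial schedule on $X\neq\bar V$ can be extended by one node, using a loop or an arc of $D$.*

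*Proof* Part (i) follows from (1). For (ii), take $v\notin X$. If $X$ enables $vv$, we use this loop. Otherwise some member avoids $X$. Let $A$ be a maximal such member, and let $a\in D$ cover $A$. Then $X$ enables $a$, as otherwise $A\cup M(a)$ would be a larger member avoiding $X$. □

Let $\tau=\tau(\mathcal F)$ be the minimum cost of an arc set that covers $\mathcal F$. Then $\tau\le2c(O)$ for every link set $O$ that covers $\mathcal F$. By Lemma 2, $\tau$ is also the minimum cost of a schedule.

## 3 Improving the directed cover

### 3.1 The greedy step

Form a digraph $\Gamma$ on $\bar V$. For every arc $a$ with tail $u$ and every $w\in M(a)\setminus\{u\}$, it has an edge $wu$ of cost $c_a$. Schedules correspond to arborescences of $\Gamma$ rooted at $r$.

The minimum cost arborescence algorithm [10] computes a laminar family $\mathcal L$ on $V$ that contains all singletons. For each $S\in\mathcal L$ it also computes a value $y_S\ge0$ and an edge $e_S$ entering $S$. These have the following properties.

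- The cost of each edge of $\Gamma$ is at least the total value of the sets it enters, with equality for the edges $e_S$.
- The edges $e_S$ of the children of any non-singleton set form a directed cycle on these children.
- The edges $e_S$ of the maximal sets form an arborescence on these sets, rooted at $r$.

Say that an arc $a$ **enters** $S\in\mathcal L$ if its tail is in $S$ and $M(a)\not\subseteq S$. The sets that $a$ enters have total value at most $c_a$; to see this, take $w\in M(a)$ outside the largest of them. In any schedule, the arc of the first node of $S$ enters $S$.

Let $y[X]$ be the total value of the sets in $\mathcal L$ that meet $X$. Call $S\in\mathcal L$ **split by** $X$ if $S$ meets $X$ and $S\not\subseteq X$.

**Lemma 3** *Any partial schedule on $X$ can be completed at additional cost $y[V]-y[X]$, and $\tau=y[V]$. Moreover, we can compute a schedule in which every prefix $X$ costs $y[X]$ and the sets split by $X$ form a chain.*

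*Proof* Consider the children of a minimal split set, or the maximal sets of $\mathcal L$ if no set is split. Each of them is contained in $X$ or disjoint from $X$. By the cycle or arborescence property, one of them, say $S$, is disjoint from $X$ and has $e_S=wu$ with $w\in X$. Append $u$, using the arc that gave rise to $e_S$. The sets entered by $e_S$ are exactly those that contain $u$ and avoid $X$. So this step costs $y[X\cup\{u\}]-y[X]$.

If the split sets formed a chain, they still do. Repeating the step completes the schedule. Starting from $X=\{r\}$ gives the required schedule and shows $\tau\le y[V]$. Finally, $\tau\ge y[V]$, since every schedule enters every set of $\mathcal L$. □

We call the schedule of Lemma 3 the **reference schedule**. For a prefix $X$ of it and a link set $K$, let $\mathrm{cl}(X,K)$ be obtained from $X$ by repeatedly adding the tail of an enabled arc of $K$. Put

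$$\mathrm{gain}_X(K)=y[\mathrm{cl}(X,K)]-y[X].$$

Follow the reference schedule on $X$, use arcs of $K$ to reach $\mathrm{cl}(X,K)$, and complete by Lemma 3. The arcs of the first and last stages cover $\mathcal F^K$. Hence

$$\tau(\mathcal F^K)\le\tau(\mathcal F)-\mathrm{gain}_X(K). \tag{2}$$

> **Algorithm 1:** IMPROVE$(\mathcal F,\hat E,c)$
>
> For every prefix $X$ of the reference schedule and every set $K_0$ of at most $k+2$ links:
> 1. Set $K\leftarrow K_0$.
> 2. While some nonempty set $B$ of at most $\beta$ links has $\mathrm{gain}_X(K\cup B)-\mathrm{gain}_X(K)\ge\frac32c(B)$, set $K\leftarrow K\cup B$.
> 3. If $K\ne\emptyset$ and $\mathrm{gain}_X(K)\ge\frac43c(K)$, return $K$.

We say that $\mathcal F$ is **stable** if Algorithm 1 returns nothing.

### 3.2 Stable families

Let $\delta=\gamma/2$. In this subsection we assume that

$$\mathcal F\text{ is stable, the link set } O\text{ covers }\mathcal F,\text{ and }\tau\ge(2-\delta)c(O). \tag{3}$$

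An **$O$-schedule** is a schedule that uses only loops and arcs of $O$. One exists by Lemma 2(ii).

**Definition 5** A set $S\in\mathcal L$ with $y_S>0$ is **private** for $e\in O$ if exactly one of the $2|O|$ arcs of $O$ enters $S$, and this arc belongs to $e$. A link $e\in O$ is **good** if its private sets have total value at least $1.9c_e$.

**Lemma 4**

(i) *The links of $O$ that are not good cost at most $20\delta\, c(O)$ in total.*

(ii) *In every $O$-schedule, a good link $e=uz$ has $a(u)=uz$ and $a(z)=zu$, and the first node of each private set of $e$ is an end of $e$. In particular, good links are pairwise disjoint.*

(iii) *If a private set $S$ of $e$ contains the tail of an arc $a$ of another link of $O$, then $M(a)\subseteq S$.*

*Proof* Loops enter no set of positive value, so every such set is entered by an arc of $O$. Let $p$ be the total value of the private sets. Counting entries gives $p+2(\tau-p)\le2c(O)$, so $p\ge(2-2\delta)c(O)$. Each link $e$ contributes at most $2c_e$ to $p$, and (i) follows.

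An arc of $e$ contributes at most $c_e$, so both arcs of a good link enter private sets. The first node of a private set must use the only arc that enters it. This gives (ii). Part (iii) holds because $a$ does not enter $S$. □

**Lemma 5** *There is no prefix $X$ of the reference schedule, set $K_0$ of at most $k+2$ links, and nonempty collection of disjoint nonempty sets $B_i$, each of at most $\beta$ good links, such that:*

(a) *$\sum_ic(B_i)\ge40c(K_0)$.*

(b) *Each $B_i$ has a subset $B_i'$ with $c(B_i')\ge\frac{18}{19}c(B_i)$, whose links have both ends in $\mathrm{cl}(X,K_0\cup B_i)$ and have no private set that meets $X$.*

*Proof* Suppose otherwise, and let $K$ be the set that Algorithm 1 builds from $X$ and $K_0$. The private sets of $B_i'$ have total value at least $1.8c(B_i)$. They all avoid $X$ and meet $\mathrm{cl}(X,K\cup B_i)$. Since step 2 has stopped, those that avoid $\mathrm{cl}(X,K)$ have value less than $1.5c(B_i)$. Therefore

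$$\mathrm{gain}_X(K)>0.3\sum_ic(B_i)\ge12c(K_0).$$

In particular $K\ne\emptyset$. Also $c(K)\le c(K_0)+\frac23\mathrm{gain}_X(K)\le\frac34\mathrm{gain}_X(K)$. So $K$ is returned, contradicting stability. □

If the two trigger sets of a link $e$ are intersecting members, let $H(e)$ be their union. By Lemma 1(i) and (1), $H(e)$ is the smallest member that contains both ends of $e$. A **cost class** consists of the links with costs in $[2^j,2^{j+1})$, for some integer $j$.

**Definition 6** Fix an $O$-schedule. A good link is **synchronous** with **parent** $x$ if $x$ is the first node of both of its trigger sets. A **bundle** is a set of $\beta$ synchronous links with the same parent and the same cost class.

No good link $e$ has parent $r$, by Lemma 5 with $X=\{r\}$, $K_0=\emptyset$, and $B_1=\{e\}$. So $H(e)$ is defined for every synchronous link. By Lemma 4(ii), the parent precedes both ends of the link. An arc $a$ **catches** a synchronous link $e'$ if the tail of $a$ is in $H(e')$ and $M(a)$ contains an end of $e'$.

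**Lemma 6** *Let $a$ be an arc of a link $e$. Disjoint bundles whose links are all caught by $a$ have total cost less than $80c_e$.*

*Proof* We first observe the following. If $K$ contains a subset $B$ of a bundle, then at most $k$ links of $B$ have exactly one end in $Z=\mathrm{cl}(X,K)$. Indeed, for such a link $uz$ with $z\in Z$, the set $M(uz)$ avoids $Z$. These trigger sets all contain the parent, so their union is a member that avoids $Z$. The distinct nodes $z$ lie on its boundary.

Now suppose that bundles $B_i$ of total cost $W\ge80c_e$ are caught by $a$. Say that a node set touches a link if it contains an end of it. Let $X$ be the shortest prefix of the reference schedule that touches $k+1$ links of one bundle. Let $K_0$ consist of these links and $e$. A link of $B_i$ costs at most $2c(B_i)/\beta$, so $c(K_0)\le W/80+2(k+1)W/\beta=W/40$.

By the observation, one of the $k+1$ links has both ends in $\mathrm{cl}(X,K_0)$. This enables $a$, so the tail of $a$ is in $\mathrm{cl}(X,K_0)$. That tail enables an arc of every caught link. By the observation again, all but $k$ links of $B_i$ have both ends in $\mathrm{cl}(X,K_0\cup B_i)$.

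The prefix $X$ touches at most $k+1$ links of $B_i$. If a private set of an untouched link meets $X$, then it is split by $X$. We claim that this happens for at most one link of $B_i$. The split sets form a chain, so otherwise a private set $S$ of some $e'\in B_i$ contains an end of another link of $B_i$. By Lemma 4(iii), $S$ contains their parent. The parent precedes both ends of $e'$ in the $O$-schedule, which contradicts Lemma 4(ii).

Thus we obtain $B_i'$ by omitting at most $2k+2$ links, of total cost at most $c(B_i)/40$. This contradicts Lemma 5. □

A link is **flat** if its two trigger sets are the same member. Two flat links $e,e'$ **interlock** if $H(e)$ contains an end of $e'$ and $H(e')$ contains an end of $e$.

**Lemma 7** *Let $e$ be a good flat link. The other good flat links that interlock with $e$ and cost at most $c_e$ have total cost less than $83c_e$.*

*Proof* Suppose not. Let $X$ be the shortest prefix of the reference schedule that touches one of these links, say $e_0$, and let $K_0=\{e,e_0\}$. Then $\mathrm{cl}(X,K_0)$ contains both ends of $e_0$, and hence both ends of $e$. So it enables both arcs of each of the links.

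At most two untouched links have a private set that meets $X$. Otherwise there are private sets $S_1\subseteq S_2\subseteq S_3$ of three distinct links $e_1,e_2,e_3$. By Lemma 4(iii), $S_2$ contains $H(e_1)$, hence $H(e)$, and hence $H(e_3)$. Then no arc of $e_3$ enters $S_3$, a contradiction.

Omit these two links and $e_0$. The remaining links cost at least $80c_e\ge40c(K_0)$. Taking them as singleton sets $B_i$ contradicts Lemma 5. □

## 4 A dynamic program

**Definition 7** The **tree** of an ordering $\pi$ of $V$ is defined as follows. Its vertices are node sets, called **bags**, and its root is $V$.

- The children of the root are the maximal members. These bags are **clusters**.
- The children of a cluster $Y$ are the components of $G[Y]$. These bags are cells.
- The **pivot** of a cell $U$ is its first node $v$ in $\pi$. The children of $U$ are the maximal members within $U\setminus\{v\}$, and they are again clusters.

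A connected cluster and its only cell count as different bags. The bags containing a given node form a path from the root, and each node is the pivot of at most one cell.

For a cluster $Y$ with cells $C_1,\dots,C_m$, let $G_Y$ be the multigraph whose vertices are $C_1,\dots,C_m,Y^*$ and whose edges are the links between different vertices. A link set covers all nonempty unions of cells of $Y$ if and only if it contains a spanning tree of $G_Y$.

Let $\alpha=10^6k$ and $L=\alpha^{14}$.

**Definition 8** A **plan** is an ordering together with a set $Q(A)$ of at most $\alpha$ links for each bag $A$ of its tree, where $Q(V)=\emptyset$, such that:

(Q1) For every cell $U$, the set $Q(U)$ covers all members within $U$ that contain the pivot.

(Q2) For every cluster $Y$, we can choose for each of its cells $C$ an arc of $Q(C)$ with tail in $C$, so that the chosen arcs cover all nonempty unions of cells of $Y$.

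A link is **charged** at a bag $A$ if it is in $Q(A)$ but not in the set of the bag directly above $A$. The **price** of the plan is the total cost of all charges.

We can save on the price in two ways.

- A **pairing** is a link set $P$. Each of its links joins two clusters that are children of the same bag, and is charged at both. No cluster is used in this way by two links of $P$.
- A **sharing** specifies link sets $F'_Y\subseteq F_Y$ for every cluster $Y$. The set $F_Y\cup Q(Y)$ contains a spanning tree of $G_Y$. Each link of $F'_Y$ joins two cells of $Y$ and is charged at both. Each component of the graph formed by $F'_Y$ on the cells has at most $L$ cells.

**Theorem 4** *For $0<\varepsilon\le1$, in time $n^{\mathrm{poly}(k)}$ times a polynomial in $1/\varepsilon$ and the input size, we can compute a link set that covers $\mathcal F$ and costs at most $1+\varepsilon$ times each of the following quantities:*

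(i) *$\mathrm{price}-c(P)$, for every plan and pairing;*

(ii) *$\mathrm{price}+\sum_Y\left(c(F_Y\setminus F'_Y)-\frac16c(F'_Y)\right)$, for every plan and sharing.*

*Proof* Only $n^{O(k)}$ bags occur over all orderings. For each such bag $A$ and each set $Q$ of at most $\alpha$ links we compute a number $h(A,Q)$. If it is finite, we also compute a link set of cost at most $h(A,Q)$ that, together with $Q$, covers all members within $A$. For an arbitrary link set $J$ put

$$g(A,J)=\min_{|Q|\le\alpha}\{c(Q\setminus J)+h(A,Q)\}.$$

*Cells.* For a cell $U$, try every $v\in U$ such that $Q$ covers all members within $U$ that contain $v$. If there is no such $v$, set $h(U,Q)=\infty$. To test the condition, it suffices to check members made of at most $2\alpha+1$ cells. Indeed, an uncovered member stays uncovered if we keep only its components that contain $v$ or an end of a link of $Q$.

Let $Y_1,\dots,Y_m$ be the maximal members within $U\setminus\{v\}$. Minimize $c(P)+\sum_ig(Y_i,Q\cup P_i)$ over all matchings $P$ of links between these sets, where $P_i$ consists of the link of $P$ at $Y_i$, if any. This is a weighted matching problem. The best value over all $v$ is $h(U,Q)$.

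The root is treated in the same way, with $Q=\emptyset$ and no node removed. Its solution is the output.

*Clusters.* Let $Y$ have cells $C_1,\dots,C_m$. Let $c'$ be zero on $Q$ and equal to $c$ elsewhere. We take the better of two solutions, both of which are feasible by Lemma 1(iii).

The first is a minimum cost arborescence of $G_Y$ directed towards $Y^*$, where leaving $C_i$ by a link $e$ costs $c'_e+g(C_i,Q\cup\{e\})$. Since $\hat E$ covers $\mathcal F$, induction shows that all values of $g$ are finite.

The second is found by local search. A configuration consists of a spanning tree $T$ of $G_Y$ and, for each $i$, a set $J_i$ of at most $\alpha$ links with an end in $C_i$. Each occurrence of $e$ in $T,J_1,\dots,J_m$ is a *use* of $e$. Let $d_e\le3$ be the number of uses, and let $\phi(0),\dots,\phi(3)$ be $0,1,\frac32,\frac{11}6$. The value and the potential of a configuration are

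$$\Psi=\sum_ig(C_i,Q\cup J_i)+\sum_{e:\,d_e>0}c'_e,\qquad\Phi=\sum_ig(C_i,Q\cup J_i)+\sum_e\phi(d_e)c'_e.$$

Note that $\Psi\le\Phi\le2\Psi$. A move replaces at most $L$ of the sets $J_i$ and at most $L$ edges of $T$. We apply moves as long as one decreases $\Phi$ by more than $\eta\Phi$, where $\eta=\varepsilon/(16n^2)$. The number of moves is polynomial.

*Analysis of the local search.* Consider a plan with a sharing, and let $Q=Q(Y)$. Take a spanning tree $T^\circ\subseteq F_Y\cup Q$, and let $J_i^\circ$ be the set of links of $F'_Y$ at $C_i$. The potential of this configuration satisfies

$$\Phi^\circ\le\sum_i\big(c(Q(C_i)\setminus Q)+h(C_i,Q(C_i))\big)-2c(F'_Y)+\tfrac{11}6c(F'_Y)+c(F_Y\setminus F'_Y). \tag{4}$$

Divide the configuration into at most $2n$ parts. Each component of $F'_Y$, including each isolated cell, gives a part that consists of its cells and its edges in $T^\circ$. Each other edge of $T^\circ$ is a part by itself. All uses of a link lie in one part.

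Each part defines a move from the final configuration of the search. Replace $J_i$ by $J_i^\circ$ for the cells of the part. For the new tree, start with copies of the part's edges of $T^\circ$. Then scan $T$ in increasing order of the weights $c'_e/d_e$, rejecting edges that close a cycle.

Over all parts, the rejected edges weigh at least as much as $T$. To see this, fix a threshold and contract the edges of $T$ whose weight is at most the threshold. A part rejects as many heavier edges as the rank of its edges in the contracted graph. These ranks sum to at least the rank of $T^\circ$, which is the number of heavier edges of $T$. Integrating over the threshold proves the claim.

Removing $j$ uses of $e$ lowers the potential by at least $jc'_e/d_e$. Adding $j$ uses raises it by at most $\phi(j)c'_e$. So the changes of potential of all these moves sum to at most $\Phi^\circ-\Psi$. Each change is at least $-\eta\Phi\ge-2\eta\Psi$. Hence $\Psi\le\Phi^\circ/(1-4n\eta)$.

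*Conclusion.* Fix a plan, and argue by induction from the leaves of its tree. For (i), choose the pivot and the links of $P$ at each cell, the links of $P$ at the root, and the arcs of (Q2) at each cluster. These arcs form an arborescence. We get that $h(A,Q(A))$ is at most the cost of the charges strictly below $A$, with each link of $P$ that is paired there paid once less.

For (ii), choose empty matchings and use (4). A path of the tree has at most $n$ clusters, so the factors lost in the local search multiply to at most $(1-4n\eta)^{-n}\le1+\varepsilon$. □

## 5 Proof of Theorem 3

> **Algorithm 2:** AUGMENT$(G,R,\hat E,c)$
> 1. While Algorithm 1 returns a set $K$, buy $K$ and add it to $G$.
> 2. Let $J_1$ be the links of a minimum cost arc set that covers the current family $\mathcal F$.
> 3. Let $J_2$ be the cover of $\mathcal F$ given by Theorem 4 with $\varepsilon=\gamma/8$.
> 4. Return the bought links together with the cheaper of $J_1,J_2$.

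Each iteration of step 1 decreases $\tau$, so it buys a new link. Thus there are at most $|\hat E|$ iterations. The ratio follows from the next lemma.

**Lemma 8** *Under assumption (3), one of the quantities in Theorem 4 is at most $(2-\gamma)c(O)$.*

Let $O$ be an optimal solution, and let $\tau$ be the directed optimum after step 1. By (2), step 1 pays at most $\frac34(2c(O)-\tau)$. If $\tau\le(2-\delta)c(O)$, then with $J_1$ we pay at most

$$\tfrac32c(O)+\tfrac14\tau\le(2-\gamma/8)c(O).$$

Otherwise (3) holds, and with $J_2$ we pay at most

$$\left(\tfrac34\delta+(1+\gamma/8)(2-\gamma)\right)c(O)\le(2-3\gamma/8)c(O).$$

It remains to prove Lemma 8. We assume (3) and scale the costs so that $c(O)=1$.

### 5.1 Choosing a schedule

Given a schedule, call a link **internal** if its ends lie in two different cells of one cluster of the schedule's tree. Otherwise call it **external**. A link is **ready** at a prefix $X$ if $X$ enables both of its arcs.

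If a link is ready, then by (1) every member that contains both its ends meets $X$. So $X$ determines the pivots of all cells that contain both ends. Hence $X$ also determines whether the link is internal.

We build an $O$-schedule $\Sigma$ in rounds, starting from $\{r\}$. At the start no good link is ready. If some good external links become ready in a round, then a most expensive one is the **leader** of that round, and the next round appends its missing ends. Every other round appends one node by Lemma 2(ii). Each round thus appends at most two nodes. Parents, bundles, and internal links will always refer to $\Sigma$.

Let $N$ be the set of good external links, and let $\lambda$ be the total cost of the leaders. We prove three lemmas.

**Lemma 9** *There is a plan with a pairing $P$ such that $\mathrm{price}-c(P)\le2-\lambda/(6k+3)$.*

**Lemma 10** *There is a plan of price at most $2-c(N)/(2\beta^3)+4\lambda$.*

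**Lemma 11** *If $c(N)\le10^{-4}$, then there is a plan with a sharing for which the quantity in Theorem 4(ii) is at most $2-1/2000$.*

These imply Lemma 8. If $c(N)\le10^{-4}$, apply Lemma 11. Otherwise apply Lemma 9 if $\lambda\ge c(N)/(16\beta^3)$, and Lemma 10 if not. In both of these cases the saving is at least $c(N)/\beta^4\ge\gamma$.

The proofs of Lemmas 9 and 11 start from the following **basic plan** on the tree of $\Sigma$. For a cell $U$ with pivot $v$, the set $Q_0(U)$ consists of the link of $a(v)$. For other bags $Q_0$ is empty. By Lemma 2(i), conditions (Q1) and (Q2) hold, and they continue to hold if the sets are enlarged. Only links of $O$ are charged, each at most twice.

### 5.2 Leaders (Lemma 9)

We claim that for every bag, at most $3k+2$ leaders have exactly one end in it. Leaders are external, so it suffices to prove this for a cluster $Y$. Let $X$ be the prefix of $\Sigma$ that ends with the pivot of the cell directly above $Y$. If $Y$ is a child of the root, let $X=\{r\}$.

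First, $Y$ is maximal among the members that avoid $X$. Indeed, let $A\supseteq Y$ be a member that avoids $X$, and descend from the root to $Y$. The pivot of each cell on the way lies in $X$. By Lemma 1(iii), $A$ stays inside each bag on the way, so $A=Y$.

Consider the leaders $uz$ with $u\in Y$ and $z\notin Y$. At most $k$ of them have $z\in\partial Y$. At most two are ready at $X$, namely the leaders of the current and the previous round, since earlier leaders have both ends in $X$.

For each remaining leader, the arc $uz$ covers $Y$. It is therefore enabled by $X$, by the maximality of $Y$. Since the leader is not ready, $M(zu)$ avoids $X$. By maximality again, $M(zu)$ is disjoint from $Y$, and so $u\in\partial M(zu)$.

Suppose there are $2k+1$ such leaders $u_iz_i$, and write $M_i=M(z_iu_i)$. Put $A_0=Y$ and $A_i=A_{i-1}\cap M_i^*$. We show by induction that $A_i\in\mathcal F$ and $Y\subseteq A_i^+\subseteq Y^+$.

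The set $A_{i-1}$ contains at least $k+1$ of the nodes $u_j$. None of these is in $M_i$, so $A_{i-1}\not\subseteq M_i^+$. Also $z_i\in M_i\setminus A_{i-1}^+$. Lemma 1(ii) gives $A_i\in\mathcal F$ and $A_i^+=A_{i-1}^+\setminus M_i\supseteq Y$, which completes the induction. But now $u_1,\dots,u_{k+1}$ all lie in $\partial A_{k+1}$, a contradiction. This proves the claim.

Let $Q(A)$ consist of $Q_0(A)$ and the leaders with exactly one end in $A$. Then $|Q(A)|\le3k+3\le\alpha$. For a leader, the lowest bag $U$ that contains both its ends is a cell or the root. The leader is either charged at most once, or charged exactly at two children of $U$.

The leaders of the second kind form a multigraph on the clusters with maximum degree at most $3k+2$. Its edges can be partitioned into $6k+3$ matchings. We take the most expensive matching as $P$. □

### 5.3 Nested links (Lemma 10)

For a node $x$, let $\lambda_x$ be the cost of the leader of the round that appends $x$, or $0$ if this round has no leader. Then $\sum_x\lambda_x\le2\lambda$. A link of $N$ that becomes ready when $x$ is appended costs at most $\lambda_x$.

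We first show that the links of $N$ that are not synchronous cost at most $2k\lambda$. Consider those that become ready when $x$ is appended to a prefix $X$. Write each as $uz$, where $X$ enables $uz$ but not $zu$. The sets $M(zu)$ all contain $x$, so their union is a member that avoids $X$. This member contains $z$. It does not contain $u$, as otherwise it would contain $M(uz)$, which meets $X$. So the nodes $u$ lie on its boundary, and there are at most $k$ such links.

We thin out the synchronous links of $N$ in three steps, and then build the plan.

**Step 1: the mesh graph.** Draw an edge from a link $e'$ to a link $e\ne e'$ if either of the following holds:

(a) an end of $e$ is on the boundary of a trigger set of $e'$;

(b) an arc $a$ of $e$ covers $H(e')$ and has $M(a)\subseteq H(e')^+$.

For a given $e'$, at most $2k$ links satisfy (a). For (b), the union of $H(e')$ and all the relevant sets $M(a)$ is a member contained in $H(e')^+$. The heads of the arcs $a$ lie on its boundary, so at most $k$ links satisfy (b).

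The outdegrees are at most $3k$, so the graph is $(6k+1)$-colorable. Let $N_1$ be the most expensive color class. Then $c(N_1)\ge(c(N)-2k\lambda)/(6k+1)$. For distinct $e,e'\in N_1$ and an arc $a$ of $e$, we claim:

$$\text{if }M(a)\text{ meets }H(e')\text{ and contains no end of }e',\text{ then }H(e)\subseteq H(e'). \tag{5}$$

Since (a) fails, both ends of $e'$ are in $M(a)^*$. If $M(a)\not\subseteq H(e')^+$, then by Lemma 1(ii) the set $H(e')\cap M(a)^*$ is a member. It contains both ends of $e'$ and is smaller than $H(e')$, which is impossible. So $M(a)\subseteq H(e')^+$.

Since (a) fails, the tail of $a$ is in $H(e')$. Since (b) fails, its head is in $H(e')^+$, and hence in $H(e')$. This proves (5).

**Step 2: links with the same parent.** Say that $e$ is **inside** $e'$ if $H(e)\subseteq H(e')$ and $H(e)$ contains no end of $e'$. This is a strict partial order. Let $e,e'\in N_1$ be distinct links with the same parent, and suppose that no arc of $e$ catches $e'$. Then they are comparable:

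- If $H(e')$ contains no end of $e$, apply (5) to an arc of $e'$. This shows that $e'$ is inside $e$.
- Otherwise an arc of $e$ has its tail in $H(e')$, and (5) gives $H(e)\subseteq H(e')$. Now both arcs of $e$ have their tails in $H(e')$, so neither of their trigger sets contains an end of $e'$. Thus $e$ is inside $e'$.

Repeatedly select a most expensive remaining link $e$ of $N_1$, and discard the other remaining links that have the same parent and are caught by an arc of $e$.

For each arc, pack the discarded links into bundles, leaving fewer than $\beta$ links per cost class. The bundles cost less than $80c_e$ by Lemma 6. The leftover links cost at most $\beta c_e(1+1+\frac12+\frac14+\cdots)=3\beta c_e$. So selecting $e$ discards cost at most $(160+6\beta)c_e\le7\beta c_e$.

The selected set $N_2$ has $c(N_2)\ge c(N_1)/(8\beta)$. Its links with any one parent are linearly ordered by the relation "inside".

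**Step 3: links with different parents.** Pack $N_2$ into bundles, leaving fewer than $\beta$ links for each parent and cost class. The leftover links cost at most $\sum_x3\beta\lambda_x\le6\beta\lambda$. Represent each bundle $B$ by its innermost link, whose cost is between $c(B)/(2\beta)$ and $2c(B)/\beta$.

Repeatedly select a remaining representative $e$ with the earliest parent. Discard each remaining representative $e'$ that has a later parent and for which $H(e')$ contains an end of $e$.

Suppose the tail of the arc $a$ of $e$ lies in such a set $H(e')$. Then it lies in $H(e'')$ for every link $e''$ of the bundle of $e'$. The parent of $e$ precedes all nodes of $H(e'')$, so $H(e)\not\subseteq H(e'')$. By (5), $a$ catches $e''$. By Lemma 6, the representatives discarded for $e$ cost at most $2\cdot80c_e\cdot2/\beta\le c_e$. The selected set $N_3$ therefore satisfies

$$c(N_3)\ge\frac{c(N_2)-6\beta\lambda}{4\beta}\ge\frac{c(N)}{2\beta^3}-2\lambda. \tag{6}$$

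**The plan.** For each $x$, let $Z_x$ list the ends of the links of $N_3$ with parent $x$, link by link, from the outermost link to the innermost. If $e$ is not the outermost link of its list, let $\bar e$ be the link just before it. By Step 3, no parent of a link of $N_3$ belongs to a list.

We modify $\Sigma$ in two ways. Moving each $Z_x$ to just after $x$ gives an ordering $\sigma$, which is a schedule with the same arcs $a(v)$. Moving each $Z_x$ to just before $x$ gives an ordering $\pi$. For $e\in N_3$,

$$\text{the first node of }H(e)\text{ in }\pi\text{ is an end of }e. \tag{7}$$

To see this, consider a node that precedes both ends of $e$ in $\pi$. It precedes the parent of $e$ in $\Sigma$, or it is in the list of an earlier parent, or it is an end of an earlier link in the list of $e$. Such a node is not in $H(e)$, by the definition of a parent, by Step 3, or by Step 2, respectively.

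We use the tree of $\pi$. For a bag $A$ other than the root, let $p(A)$ and $s(A)$ be its first nodes in $\pi$ and in $\sigma$. These differ only when $p(A)\in Z_x$ and $s(A)=x$ for some $x$. Let $Q(A)$ consist of:

- the links of the arcs $a(p(A))$ and $a(s(A))$;
- the link $e\in N_3$, if there is one, such that $A$ contains an end of $e$ and $p(A)$ is an end of $\bar e$.

Then $|Q(A)|\le3$. If a member within a cell $U$ contains $p(U)$, its first node in $\sigma$ is $p(U)$ or $s(U)$. So Lemma 2(i), applied to $\sigma$, gives (Q1). It also gives (Q2), with the arcs $a(s(C))$.

A link of $O\setminus N_3$ belongs to $Q(A)$ only as the link of $a(s(A))$. For each node $v$, the bags with $s(A)=v$ are consecutive on a downward path. So such a link is charged at most twice.

A link $e\in N_3$ belongs to $Q(A)$ exactly when $A$ contains an end of $e$ and $p(A)$ is an end of $e$ or of $\bar e$. These ends are consecutive in $\pi$. So the property passes to every child of $A$ that contains an end of $e$. Hence $e$ is charged at most twice. It is charged only once if $e\in Q(A)$ for the lowest bag $A$ that contains both its ends.

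We show that this holds whenever $\bar e$ exists. Let $B$ be the lowest bag that contains both ends of $\bar e$. It is not the root, and $B\supseteq H(\bar e)\supseteq H(e)$. So $A$ equals $B$ or lies below $B$.

- If $B$ is a cell, then its pivot is in $H(\bar e)$, as otherwise a child would contain $H(\bar e)$. By (7), the pivot is an end of $\bar e$.
- If $B$ is a cluster, then by Lemma 1(iii) the set $H(\bar e)$ is the union of the two cells that contain the ends of $\bar e$. The set $H(e)$ avoids these ends, so it lies in one of the two cells. Hence $A\subseteq H(\bar e)$.

In both cases $p(A)$ does not precede both ends of $\bar e$, so $e\in Q(A)$.

The outermost links of the lists cost at most $2\lambda$ in total. The price is thus at most $2-c(N_3)+2\lambda$, and (6) completes the proof. □

### 5.4 Internal links (Lemma 11)

We return to the tree of $\Sigma$. By Lemma 1(iii), an internal link $e$ is flat, and $H(e)$ is the union of the two cells that it joins.

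Order the good internal links by increasing cost. Call such a link **minor** if it interlocks with at least $\alpha-1$ later ones. By Lemma 7, the minor links cost at most $83/(\alpha-1)$ in total. Let $I$ be the set of good internal links that are not minor. By Lemma 4(i),

$$c(O\setminus I)\le20\delta+10^{-4}+\frac{83}{\alpha-1}\le2.1\cdot10^{-4}.$$

Let $Q(A)$ consist of $Q_0(A)$ and the links of $I$ with exactly one end in $A$. Each such link $e$ has $A\subseteq H(e)$, so any two of them interlock. None of them is minor, so there are at most $\alpha-1$ of them, and $|Q(A)|\le\alpha$. A link of $I$ is charged exactly at the two cells that it joins. The price is therefore at most $2$.

For a cluster $Y$, let $I_Y$ be the set of links of $I$ that join two cells of $Y$. Links of $I_Y$ at a common cell interlock. So by Lemma 7, choosing links greedily by decreasing cost gives a matching of cost at least $c(I_Y)/84$. Hence a maximum cost spanning forest $T_Y$ of $I_Y$ has $c(T_Y)\ge c(I_Y)/84$.

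Root each tree of $T_Y$ and group its edges by depth modulo $14$. Let $F'_Y$ be obtained from $T_Y$ by deleting the cheapest group. Each component of $F'_Y$ has at most $\alpha^{14}=L$ cells.

Let $F_Y$ consist of $T_Y$ and the links outside $I$ that belong to $Q_0(C)$ for a cell $C$ of $Y$. The sets $Q_0(C)$ together contain a spanning tree of $G_Y$. A link of that tree that is in $I$ either belongs to $Q(Y)$ or joins two cells connected by $T_Y$. So $F_Y\cup Q(Y)$ contains a spanning tree, and we have a sharing.

Each link belongs to $Q_0(C)$ for at most two cells. The quantity in Theorem 4(ii) is thus at most

$$2+2c(O\setminus I)+\left(\frac1{14}-\frac16\cdot\frac{13}{14}\right)\sum_Yc(T_Y)\le2+4.2\cdot10^{-4}-\frac{c(I)}{1008}\le2-\frac1{2000}.$$

This proves Lemma 11 and completes the proof of Theorem 3. □

## 6 Existence of an anchor (Theorem 2)

Let $J$ be a feasible solution and let $q=8k+1$. For $s,t\in V$, let $\mathcal R_{st}$ be the family of tight sets $A$ with $s\in A$ and $t\in A^*$. By Fact 1, it is closed under intersection and union.

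Suppose that $\mathcal R_{st}\ne\emptyset$, and let $A_1$ be its smallest set. A **trail** is a sequence $u_1z_1,\dots,u_mz_m$ of arcs of $J$ with $u_i\in A_i$, where $A_{i+1}$ is the smallest $A\in\mathcal R_{st}$ with $z_i\in A^+$. The trail is **complete** if $A_{m+1}$ does not exist.

A complete trail covers $\mathcal R_{st}$. Indeed, an uncovered set $A$ would contain $A_1,A_2,\dots,A_m$ in turn, and would then have $z_m\in A^+$.

A complete trail also exists. Let $W\in\mathcal R_{st}$ be the union of all sets $A_i$ that arise from trails, and let an arc $uz$ of $J$ cover $W$. Some trail can be extended by $uz$. Since $z\notin W^+$, the extended trail is complete.

Suppose first that every nonempty $\mathcal R_{st}$ has a complete trail with at most $q$ arcs. Take any set $R$ of $q$ nodes, and let $K$ consist of the links of such trails for all $s,t\in R$. Then $|K|\le q^3$. No tight set $A$ of $G\cup K$ has nodes of $R$ in both $A$ and $A^*$, so $R$ is an anchor.

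Otherwise, some $\mathcal R_{st}$ has a shortest complete trail with more than $q$ arcs. Put $U_j=A_1\cup\dots\cup A_j$. Since the trail is shortest, $u_{j+1}\notin U_j$ for $j\le q$. This implies $z_j\notin U_j^+$, while $z_j\in U_{j+1}^+$. So $u_1,\dots,u_q$ are distinct, and so are $z_1,\dots,z_q$. Let $K$ consist of the links of the first $q$ arcs, and let $R=\{u_1,\dots,u_q\}$.

Suppose that a tight set $B$ is not covered by $K$, and that each of $B,B^*$ has more than $2k$ nodes of $R$. At most $2k$ of the $q$ arcs have an end in $\partial B$. So there are $i,j\le q$ with $u_i,z_i\in B$ and $u_j,z_j\in B^*$. By exchanging $B$ and $B^*$ if needed, assume $i<j$.

The nodes $u_i$ and $z_j$ show that $B$ crosses $U_j$, and that $B\cap U_j$ crosses $U_i$. Hence $C=(B\cap U_j)\cup U_i$ belongs to $\mathcal R_{st}$, and $C^+\supseteq B^+\cap U_j^+$.

Let $i\le l<j$, and suppose that $u_l\in B$. Then $z_l\in B^+\cap U_j^+\subseteq C^+$, so $A_{l+1}\subseteq C$. Thus $u_{l+1}\in C\setminus U_i\subseteq B$. By induction $u_j\in B$, a contradiction. So $R$ is an anchor of $G\cup K$. □
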